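# Optimal Convergence Rates of Neurodynamic Approaches With Limited Gain and Parasitic Lags for Linear and Set Constrained Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—Time scaling makes continuous-time optimization approaches converge arbitrarily fast, even on nonsmooth problems. We determine how much of this speed a network with limited resources can attain. We allow any deterministic causal controller that reaches the objective and the constraint set only through a subgradient element and a projection element, each preceded by $r$ first-order parasitic lags. The resources are the running time $T$ and the gain $\Gamma$ accumulated along the trajectory. The error is the worst case over normalized convex problems in all dimensions, and the signals must obey some dimension-independent slew bound. For smooth objectives, the optimal error is of order $\Gamma^{-2}$ without constraints and $\Gamma^{-1}$ with linear and set constraints. Nonsmoothness costs nothing if $r=0$, and adds the term $\min\{\Gamma^{-1/2},(\Gamma T^r)^{-1/(2r-1)}\}$ if $r\ge1$. The upper and lower bounds match up to constants when $r=0$ or $\Gamma=O(T)$, and up to logarithmic factors otherwise. In particular, at unit average gain, no such approach beats $1/T$ under linear and set constraints, and the nonsmooth unconstrained rate $1/T^2$ survives one lag but not two.**

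***Index Terms*—Accelerated neurodynamic approach, linear and set constraints, lower bounds, parasitic dynamics, smooth and nonsmooth convex optimization, time scaling.**

## I. Introduction

The continuous limit of Nesterov's method [1] is a second-order ordinary differential equation (ODE) with rate $O(1/t^2)$ [2]. Wibisono *et al.* [3] and Attouch *et al.* [4] obtained faster rates by rescaling time. Apidopoulos *et al.* [5] showed that the accelerated rate persists for nonsmooth objectives.

Neurodynamic approaches regard such systems as circuits. This line of work runs from Tank and Hopfield [6] and Kennedy and Chua [7] to projection networks [8]. Recently, Zhao, He, Zhou, and Huang [9] proposed accelerated primal-dual projection approaches with a time scaling $\beta(t)$. They obtained the rate $O(1/(t^2\beta(t)))$ under linear and set constraints, for smooth and nonsmooth objectives alike.

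These results raise two questions for anyone who wants to build the circuit. First, a larger $\beta$ needs a larger gain. What is the best accuracy that a given gain can buy? Second, the nonsmooth rate $1/t^2$ is far better than the optimal rate $1/\sqrt{k}$ of $k$ subgradient queries [10]. Does this advantage survive the lags of physical components?

The lower bounds of discrete optimization [10]–[14] do not answer these questions, because a circuit makes a continuum of queries. The closest continuous-time work is that of Muehlebach and Jordan [15]. They bound the local exponential rate of smooth autonomous systems near a nondegenerate minimum, by linearization. Ushiyama *et al.* [16] showed that rescaling a given ODE does not help its explicit discretization. Wu *et al.* [17] related optimal discrete-time rates on quadratics to gain margins. None of these works gives a lower bound for general nonlinear time-varying networks on merely convex, nonsmooth or constrained problems.

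Three difficulties arise. The gain may depend on the state, so it is known only along actual trajectories. Arbitrarily weak signals carry information and can be amplified. Finally, an optimal network must combine a very fast subgradient loop with a slow projection loop.

The contributions are as follows. They concern deterministic networks with a dimension-independent slew bound, and worst-case errors over all dimensions.

1) We determine the optimal error as a function of time, gain and number of lags, up to a logarithmic factor that is bounded if $r=0$ or $\Gamma=O(T)$ (Theorem 1). Table I shows the case of unit average gain.

2) We prove that linear and set constraints force an error of at least $1/(272\Gamma)$, even for linear programs with a known constraint matrix. The rate in [9] has exactly this order, so its improvement with $\beta$ equals its increase in gain.

3) We find the exponent $(r+1)/(2r-1)$ for nonsmooth problems, which interpolates between the analog exponent $2$ and the digital exponent $1/2$. We also construct a linear time-varying controller that attains it.

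**TABLE I. Order of the optimal error when $\Gamma=T$**

| Objective | Constraints | $r=0,1$ | $r\ge2$ |
|---|---|---|---|
| smooth | none | $T^{-2}$ | $T^{-2}$ |
| smooth | linear and set | $T^{-1}$ | $T^{-1}$ |
| nonsmooth | none | $T^{-2}$ | $T^{-(r+1)/(2r-1)}$ |
| nonsmooth | linear and set | $T^{-1}$ | $T^{-(r+1)/(2r-1)}$ |

Section II collects preliminaries. Section III defines the model and proves the bounds. Section IV applies them to existing approaches, and Section V concludes.

## II. Preliminaries

### A. Subdifferential and Projection Operators

We write $\partial g$ for the subdifferential of a convex function $g:\mathbb R^n\to\mathbb R$. If $\xi(t)$ is Lipschitz and $w(t)\in\partial g(\xi(t))$, then $\frac{d}{dt}g(\xi)=\langle w,\dot\xi\rangle$ almost everywhere [22, Lemma 3.3].

For a closed convex set $\Omega$, $P_\Omega$ is the projection and $\mathcal N_\Omega$ the normal cone. Both $P_\Omega$ and $I-P_\Omega$ are 1-Lipschitz, and $I-P_\Omega$ is the gradient of $\frac12\operatorname{dist}^2(\cdot,\Omega)$.

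Throughout, $C$ denotes positive constants that depend only on $r$.

### B. Curves and Vector Fields in High Dimension

*Lemma 1:* Let $y$ be a $\Lambda$-Lipschitz curve on an interval $[0,T']$ with $T'\le T$ and $y(0)=0$. For orthonormal vectors $e_i$,
$$\sum_i\max_t\langle e_i,y(t)\rangle^2\le\Lambda^2T^2 .$$

*Proof:* The $i$th term is at most $T\int\langle e_i,\dot y\rangle^2dt$. Sum over $i$. ■

*Lemma 2:* Let $y$ map the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^{d+1}$, where $d\ge1$. Suppose that $\|y\|\le M$ and that $y$ is $L$-Lipschitz in the geodesic distance. Put $\operatorname{div}y(u)=\sum_e\langle e,D_ey(u)\rangle$, where $e$ runs over an orthonormal basis of $u^\perp$. For uniformly distributed $u$,
$$\mathbb E\left|\langle u,y(u)\rangle-d^{-1}\operatorname{div}y(u)\right|\le 4(M+L)/\sqrt d .$$

*Proof:* Let $z$ be standard Gaussian in $\mathbb R^{d+1}$. Put $u=z/\|z\|$ and $Y(z)=\|z\|y(u)$. For Lipschitz $Y$, the second-order Stein identity [18] states that
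$$\mathbb E(\langle z,Y\rangle-\operatorname{div}Y)^2=\mathbb E\|Y\|^2+\mathbb E\operatorname{tr}\big((DY)^2\big).$$
The right side is at most $(d+2)M^2+dL^2$. On the left,
$$\langle z,Y\rangle-\operatorname{div}Y=d\langle u,y\rangle-\operatorname{div}y+(\|z\|^2-d-1)\langle u,y\rangle .$$
The claim follows because $\|z\|^2$ has mean $d+1$ and variance $2(d+1)$. ■

## III. Optimal Convergence Rates With Limited Gain and Parasitic Lags

As in [9], consider
$$\min_{\xi\in\mathbb R^n}g(\xi)\quad\text{s.t. }B\xi=c,\ \xi\in\Omega. \tag{1}$$
Here $g$ is finite and convex, $\Omega$ is closed and convex, $0\in\Omega$, and $\|B\|\le1$. We assume that there are a feasible $\xi^*$ and multipliers $\zeta^*$ and $\nu^*\in\mathcal N_\Omega(\xi^*)$, all of norm at most 1, with $-B^T\zeta^*-\nu^*\in\partial g(\xi^*)$. Put $g^*=g(\xi^*)$. Then
$$g(\xi)-g^*\ge-\|B\xi-c\|-\operatorname{dist}(\xi,\Omega). \tag{2}$$
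The error of a point is
$$\operatorname{err}(\xi)=\max\{|g(\xi)-g^*|,\ \|B\xi-c\|,\ \operatorname{dist}(\xi,\Omega)\}.$$

We study four classes, each containing all dimensions $n$. A class is *smooth* ($\nabla g$ is 1-Lipschitz) or *nonsmooth* ($g$ is 1-Lipschitz). It is also *constrained* (general $B,c,\Omega$) or *unconstrained* ($B=0$, $c=0$, $\Omega=\mathbb R^n$).

Fix an integer $r\ge0$. One parasitic lag is the operator $(\mathcal Lq)(t)=\int_0^te^{-(t-s)}q(s)ds$, whose time constant is our unit of time.

*Definition 1:* A *controller* is a causal map, possibly partially defined, from bounded measurable signals $w=(w_1,w_2)$ to continuous signals $q=(q_1,q_2)$ with $q(0)=0$. Both take values in $\mathbb R^n\times\mathbb R^n$. The controller may depend on $n,B,c$, but not on $g$ or $\Omega$. A *run* on an instance of (1) is an input-output pair $(w,q)$ on a compact interval starting at 0, such that
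$$x=\mathcal L^rq,\qquad w_1\in\partial g(x_1),\qquad w_2=x_2-P_\Omega(x_2). \tag{3}$$
Its answer is the final value of $x_1$.

*Definition 2:* An integrable function $\gamma\ge0$ is a *gain* of a run if, for every $\epsilon>0$, there is $\varrho>0$ with the following property. For every time $t$ of the run and every input-output pair $(w',q')$ of the controller on $[0,t]$ with $\sup_{[0,t]}\|w'-w\|\le\varrho$,
$$\|q'(t)-q(t)\|\le\int_0^t\gamma(s)e^{\int_s^t\gamma}\|w'(s)-w(s)\|ds+\epsilon\sup_{[0,t]}\|w'-w\|. \tag{4}$$

For an ODE controller, the local Lipschitz constant along the trajectory is a gain (Lemma 3). Definition 2 does not refer to a state, and $\int\gamma$ is unchanged by a change of time when $r=0$.

*Definition 3:* A *$(T,\Gamma)$-design* for a class consists of a controller for each $(n,B,c)$, a designated run for each instance, and a number $\Lambda$, such that every designated run

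i) has duration at most $T$;

ii) has a gain with $\int\gamma\le\Gamma$;

iii) has $q$ $\Lambda$-Lipschitz in time.

The error of a design is the supremum of the errors of its answers. The infimum over all designs is denoted by $\mathcal E(T,\Gamma)$.

The duration and the gain function may depend on the instance. The slew bound $\Lambda$ may be arbitrarily large, but it may not grow with $n$. Note that $x$ is $\Lambda$-Lipschitz whenever $q$ is.

Define
$$\Psi(T,\Gamma)=\frac1{\Gamma^2}+\frac{\mathbf 1_{\rm con}}{\Gamma}+\mathbf 1_{\rm ns}\min\left\{\frac1{\sqrt\Gamma},\ \frac1{(\Gamma T^r)^{1/(2r-1)}}\right\}. \tag{5}$$
The second term is present only for constrained classes. The third is present only for nonsmooth classes with $r\ge1$.

*Theorem 1:* For each of the four classes and all $T,\Gamma\ge1$,
$$C^{-1}\Psi(T,\Gamma)\le\mathcal E(T,\Gamma)\le C\,\Psi(T,\tilde\Gamma),\qquad \tilde\Gamma=\frac{\Gamma}{\ln(e+r\Gamma/T)} .$$

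The lower bound follows from Theorems 2 and 3, since a constrained class contains the corresponding unconstrained one. The upper bound is Theorem 4.

### A. Gain and Sensitivity

*Lemma 3:* Let the controller be $\dot z=F(t,z,w)$, $q=Q(t,z)$, with a fixed initial state in a finite-dimensional normed space and with $Q(t,\cdot)$ 1-Lipschitz. Along a run, let $\gamma_\varrho(t)$ be the Lipschitz constant of $F(t,\cdot,\cdot)$ on the $\varrho$-ball around $(z(t),w(t))$, for the norm $\|z\|+\|w\|$. If some $\gamma_\varrho$ is integrable, then $\gamma=\lim_{\varrho\downarrow0}\gamma_\varrho$ is a gain.

*Proof:* While the perturbed pair stays in these balls, Gronwall's inequality gives
$$\|z'(t)-z(t)\|\le\int_0^t\gamma_\varrho(s) e^{\int_s^t\gamma_\varrho}\|w'(s)-w(s)\|ds .$$
Hence it does stay in them if $\sup\|w'-w\|$ is small. This kernel dominates the kernel in (4), and their masses differ by $e^{\int_0^t\gamma_\varrho}-e^{\int_0^t\gamma}$. By dominated convergence, the difference tends to zero uniformly in $t$. ■

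Now consider instances indexed by a parameter $\vartheta$, with common $n,B,c$, and one run for each. Suppose that (3) reads $w=O_\vartheta(x)$ with $\ell$-Lipschitz maps $O_\vartheta$. Fix $\vartheta$ and its run $(w,q,x)$. Define the *sensitivity*
$$S(t)=\limsup_{\vartheta'\to\vartheta}\ \frac{\max_{s\le t}\|q_{\vartheta'}(s)-q(s)\|}{\|\vartheta'-\vartheta\|},$$
where $s$ is restricted to times at which both runs exist. Define $X(t)$ and $W(t)$ in the same way from $x$ and $w$. Define $b(t)$ in the same way from the differences $O_{\vartheta'}(x(s))-O_\vartheta(x(s))$, with $s$ ranging over $[0,t]$.

*Lemma 4:* If the run has a gain $\gamma$ and $b(t)<\infty$, then $S,X,W$ are finite up to time $t$, and
$$W\le\ell X+b,\qquad X\le\mathcal L^rS\le S,\qquad S(t)\le\int_0^t\gamma(s)e^{\int_s^t\gamma}W(s)ds. \tag{6}$$
Moreover, the run agrees with every other run on the same instance wherever both exist.

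*Proof:* Put $\phi(s)=\max_{[0,s]}\|w_{\vartheta'}-w\|$, $\Delta=\max_{s\le t}\|O_{\vartheta'}(x(s))-O_\vartheta(x(s))\|$ and $G=\int\gamma$. The function $\phi$ is continuous, and $\phi(0)\le\Delta$.

Apply (4) with $\epsilon=1/(2\ell)$. As long as $\phi\le\varrho$,
$$\phi(s)\le\Delta+\ell e^G\int_0^s\gamma\phi+\tfrac12\phi(s),$$
so $\phi\le2\Delta\exp(2\ell Ge^G)$. For small $\Delta$ this is less than $\varrho$, so the bound holds on the whole common interval up to time $t$. The case $\Delta=0$ gives uniqueness.

The difference quotients are therefore bounded. The first inequality in (6) is the triangle inequality. The others follow from $x=\mathcal L^rq$ and (4), by the reverse Fatou lemma and by letting $\epsilon\to0$. ■

### B. Lower Bounds for Smooth and Nonsmooth Objective Functions

*Theorem 2:* Let $T,\Gamma\ge1$. Every $(T,\Gamma)$-design for either unconstrained class has error at least $C^{-1}\Gamma^{-2}$. For the nonsmooth class with $r\ge1$, it also has error at least
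$$C^{-1}\min\{\Gamma^{-1/2},(\Gamma T^r)^{-1/(2r-1)}\}.$$
Both bounds hold in a dimension polynomial in $\Lambda,T,\Gamma$, for fixed $r$.

*Proof: 1) Instances.* We use Nemirovski's function [11] with local smoothing as in [12]. Fix an integer $N\ge1$ and $0<\lambda\le1$. Put
$$\delta=\frac1{12N^{3/2}},\qquad \bar s_j=6\delta(2N-j).$$
For orthonormal $u_1,\dots,u_k$ with $k\le N$, let
$$g_k(\xi)=\lambda\max_{\mu\ge0,\ \sum\mu_j\le1}\Big\{\sum_{j=1}^k\mu_j(\bar s_j-\langle u_j,\xi\rangle)-\frac\delta2\|\mu\|^2\Big\}.$$
The maximizer $\mu$ is the projection of $\big((\bar s_j-\langle u_j,\xi\rangle)/\delta\big)_j$ onto this simplex, and $\nabla g_k=-\lambda\sum\mu_ju_j$. Thus $g_k$ is $\lambda$-Lipschitz and its gradient is $(\lambda/\delta)$-Lipschitz. Its minimum 0 is attained at $\sum\bar s_ju_j$, which has norm at most 1. We need two properties.

(a) If $|\langle u_k,\xi\rangle|\le2\delta$, then $g_k(\xi)\ge3\lambda\delta N=\lambda/(4\sqrt N)$. To see this, put all the weight on $\mu_k$.

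(b) If also $|\langle u_{k+1},\xi\rangle|\le2\delta$, then $\nabla g_{k+1}(\xi)=\nabla g_k(\xi)$. Indeed, the $k$th linear coefficient exceeds the next by at least $2\delta$. If $\mu_{k+1}>0$, moving weight to $\mu_k$ would increase the objective.

Suppose that these functions belong to the class and that the design has error less than $\lambda/(4\sqrt N)$. By (a), the run for $g_k$ ends with $|\langle u_k,x_1\rangle|>2\delta$.

Say that a run *visits* a coordinate if that coordinate of $x_1$ reaches $\delta/2$ in absolute value. By Lemma 1, each run visits at most $V=4\Lambda^2T^2/\delta^2$ coordinates. Take $n>2N+3V+1$.

*2) Induction.* We construct $u_1,\dots,u_N$, each supported on two new coordinates, and times $0=t_0\le\dots\le t_N$. For each $k\ge1$ they will satisfy the following.

- The run for $g_k$ exists on $[0,t_k]$, satisfies $|\langle u_k,x_1\rangle|\le2\delta$ there, and agrees with the run for $g_{k-1}$ on $[0,t_{k-1}]$ if $k\ge2$.
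- Every gain $\gamma$ of its restriction to $[0,t_k]$ satisfies
$$\Big(e^{\int_{t_{k-1}}^{t_k}\gamma}-1\Big)\min\{1,t_k-t_{k-1}\}^r\ge\frac{\delta}{25\lambda}. \tag{7}$$

Suppose that $k<N$ steps are done. Call a coordinate a *candidate* if it is unused and is not visited by the run for $g_k$ up to time $t_k$. For $k=0$, every coordinate is a candidate. There are more than $2V+1$ candidates.

For two candidates $i,j$, consider the instances $g_{k+1}$ with
$$u_{k+1}=e_i\cos\theta+e_j\sin\theta,\qquad\theta\in[0,\pi/2].$$
By (b) and uniqueness, all their runs agree with the run for $g_k$ up to $t_k$. By (a), they do not end before then. For $k=0$ there is nothing to check.

Again by (a), each of these runs has a first time at which coordinate $i$ or $j$ of $x_1$ reaches $\delta$ in absolute value. Let $t^*\ge t_k$ be the infimum of these times over $\theta$. All the runs exist on $[0,t^*]$. Let $X_\theta$ be the sensitivity of $x$ in this family.

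We claim that $X_\theta(t^*)>\delta/8$ for some pair $i,j$ and some $\theta$. Suppose not, and fix a pair. Then $x_1(t^*)$ varies by at most $\pi\delta/16<\delta/4$ over all $\theta$. By the slew bound and the definition of $t^*$, for some $\theta$ one of the two coordinates is at least $3\delta/4$ in absolute value at time $t^*$. Hence every run in the family visits that coordinate.

So, for every pair, either the run with $u_{k+1}=e_i$ visits $j$, or the run with $u_{k+1}=e_j$ visits $i$. With $M$ candidates this gives $M(M-1)/2\le MV$, which contradicts $M>2V+1$. The claim follows.

Choose such $i,j,\theta$ and put $t_{k+1}=t^*$. The first induction property holds. For the second, apply Lemma 4 with $\ell=\lambda/\delta$. The formula for $\nabla g_{k+1}$ gives $b\le(1+\sqrt2)\lambda\le3\lambda$ on $[0,t^*]$. Since $X(t^*)>\delta/8$,
$$W(t^*)\le\frac\lambda\delta X(t^*)+3\lambda\le\frac{25\lambda}\delta X(t^*).$$
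All sensitivities vanish before $t_k$, so (6) also gives
$$X(t^*)\le\min\{1,t^*-t_k\}^r\Big(e^{\int_{t_k}^{t^*}\gamma}-1\Big)W(t^*).$$
Dividing by $X(t^*)$ proves (7).

*3) Counting.* The run for $g_N$ agrees with that for $g_k$ on $[0,t_k]$, so its gain satisfies (7) for every $k$. One of the $N$ intervals has both $\int\gamma\le2\Gamma/N$ and length at most $2T/N$. Therefore
$$(e^{2\Gamma/N}-1)\min\{1,2T/N\}^r\ge\frac{\delta}{25\lambda}. \tag{8}$$
For $N\ge2\Gamma$, the first factor is at most $4\Gamma/N$.

Take $\lambda=\delta$, so that the instances belong to both classes. Then (8) fails for $N=\lfloor100\Gamma\rfloor+1$. Hence the error is at least $\delta/(4\sqrt N)=1/(48N^2)$.

For the nonsmooth class with $r\ge1$, take $\lambda=1$. Then (8) fails as soon as $N\ge2\Gamma$ and $N^{r-1/2}>1200\cdot2^r\Gamma T^r$. The least such $N$ gives the second bound, since the error is at least $1/(4\sqrt N)$. ■

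### C. Lower Bound for Linear and Set Constraints

The preceding proof uses the fact that the gradient is bounded. A projection residual can be large, so we need a different argument. We show that a signal cannot be correlated with a random direction unless it is sensitive to that direction. A relation of this kind is familiar from message passing [19]. The splitting of a chain into odd and even links is taken from [13].

*Theorem 3:* Let $T,\Gamma\ge1$ and $r\ge0$. Every $(T,\Gamma)$-design for either constrained class has error at least $1/(272\Gamma)$. This holds already on linear programs with $B=[I,-I]/\sqrt2$ and $c=0$, in sufficiently high dimension.

*Proof: 1) Instances.* Put $N=\lfloor13\Gamma\rfloor+4\le17\Gamma$ and $\rho=1/\sqrt{2N}$. Let $U=(u_1,\dots,u_N)$ be orthonormal in $\mathbb R^m$. For $\xi=(y,y')\in\mathbb R^{2m}$, define $g(\xi)=-\rho\langle u_1,y\rangle$ and $\Omega=\Omega_1\times\Omega_2$, where
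$$\begin{aligned}\Omega_1&=\{y:\langle u_j-u_{j+1},y\rangle=0\text{ for odd }j<N\},\\ \Omega_2&=\{y':\langle u_1,y'\rangle\le\rho,\ \langle u_j-u_{j+1},y'\rangle=0\text{ for even }j<N\}.\end{aligned}$$
A solution is $y=y'=\rho\sum u_j$, with $\zeta^*=\sqrt2\rho u_1$ and $\nu^*=(0,\rho u_1)$. So the instance belongs to both constrained classes.

Suppose that the design has error at most $\varepsilon=1/(16N)$. For an answer $(y,y')$, put $s_j=\langle u_j,y\rangle$. Then $|s_1-\rho|\le\varepsilon/\rho$. Also $\operatorname{dist}(y,\Omega_1)\le\varepsilon$ and $\operatorname{dist}(y,\Omega_2)\le(1+\sqrt2)\varepsilon$, so $\sum(s_j-s_{j+1})^2\le16\varepsilon^2$. Hence
$$|s_N-\rho|\le(4+\sqrt2)\sqrt N\varepsilon\le\rho/2 .$$
Let $\sigma_U(t)$ be the inner product of $u_N$ with the first block of $x_1(t)$. We have shown that every run ends with $\sigma_U\ge\rho/2$.

The residual $x_2-P_\Omega(x_2)$ consists of the terms
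$$\tfrac12(u_j-u_{j+1})\langle u_j-u_{j+1},\cdot\rangle\qquad\text{and}\qquad u_1(\langle u_1,\cdot\rangle-\rho)_+, \tag{9}$$
each applied to the appropriate block of $x_2$.

*2) Lipschitz dependence on $U$.* Apply Lemma 4 with $\vartheta=U$ and $\ell=1$. By (9) and $\|x\|\le\Lambda T$, the function $b$ is bounded independently of $m$ and $U$. By (6) and Gronwall's inequality, $S\le be^{2\Gamma}$.

The runs have different durations, so we cut them off. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 1 on $[0,\rho/8]$ and to 0 on $[\rho/4,\infty)$. During the run, put
$$\tilde q_U(t)=\chi\Big(\max_{s\le t}|\sigma_U(s)|\Big)q_U(t),$$
and put $\tilde q_U(t)=0$ afterwards.

Fix $U$, and let $t'$ be the first time at which $|\sigma_U|=\rho/3$. For $U'$ near $U$, the two runs are uniformly close up to $t'$. Thus the run for $U'$ lasts beyond $t'$, and both cut-off signals vanish from $t'$ on. Before $t'$, the bound on $S$ applies. Hence $U\mapsto\tilde q_U(t)$ has pointwise Lipschitz constant at most some $L$, independent of $m,t,U$. It is therefore $L$-Lipschitz in the geodesic distance.

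*3) Correlation requires sensitivity.* Put $d=m-N$ and $\epsilon=2^{-N-5}\rho$. Fix a finite grid in $[0,T]$ that contains both endpoints and has mesh at most $\epsilon/\Lambda$.

Choose $U$ uniformly at random. Given the other vectors, $u_j$ is uniform on a $d$-dimensional sphere. Apply Lemma 2 to each of the four $\mathbb R^m$-blocks $y$ of $\tilde q_U(t)$, projected onto the span of that sphere, for every $j$ and every grid time. The number of applications does not depend on $m$. So for large $m$ there is a $U$ at which all these derivatives exist and
$$|\langle u_j,y\rangle|\le\epsilon+\frac1d\sum_e\|D_{j,e}y\|. \tag{10}$$
Here $e$ runs over an orthonormal basis of $\{u_1,\dots,u_N\}^\perp$, and $D_{j,e}$ is the derivative under the rotation $u_j\mapsto u_j\cos\theta+e\sin\theta$. We also take $m$ so large that $\Lambda T/\sqrt d\le\epsilon$.

Fix this $U$, and let $t^\circ$ be the first time at which $|\sigma_U|=\rho/8$. Let $S_j,W_j$ be the averages over $e$ of the sensitivities under these rotations. Let $a_j(t)$ be the maximum of $|\langle u_j,y(s)\rangle|$ over $s\le t$ and over the blocks $y$ of $q_U$. Define $a_e(t)$ likewise. These numbers also bound the corresponding quantities for $x$.

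At times before $t^\circ$, the cutoff equals 1 in a neighborhood of $U$. So (10) and the slew bound give
$$a_j(t)\le S_j(t)+2\epsilon,\qquad t\le t^\circ. \tag{11}$$

*4) Propagation along the chain.* Put $a_0=\rho$ and $a_{N+1}=0$. Differentiating (9) and $\nabla g$ along the rotation $(j,e)$ gives
$$b\le2(a_{j-1}+a_j+a_{j+1}+a_e).$$
By Lemma 1, the average of $a_e$ is at most $\Lambda T/\sqrt d\le\epsilon$. Averaging (6) over $e$ gives
$$W_j\le S_j+2(a_{j-1}+a_j+a_{j+1})+2\epsilon .$$
Put $Y=\sum_{j=1}^N2^jS_j$. By (11), on $[0,t^\circ]$,
$$\sum_{j=1}^N2^jW_j\le8Y+4\rho+2^{N+5}\epsilon=8Y+5\rho .$$
All the rotations start from the same run, so (6) holds for all of them with the same gain. Hence
$$Y(t)\le\int_0^t\gamma(s)e^{\int_s^t\gamma}(8Y(s)+5\rho)\,ds,$$
and Gronwall's inequality gives $Y\le\frac59\rho(e^{9\Gamma}-1)$. On the other hand, $a_N(t^\circ)\ge\rho/8$. By (11),
$$2^N\rho/8\le Y(t^\circ)+\rho/16\le\rho e^{9\Gamma}.$$
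Thus $N\le3+13\Gamma$, a contradiction. The error therefore exceeds $1/(16N)\ge1/(272\Gamma)$. ■

### D. An Approach That Attains the Bounds

The construction combines gradient sliding [20] with the averaging of query points in [21]. Its new features are a filtered continuous inner loop and the choice of the filter's bandwidth.

Fix an integer $K\ge1$ and set
$$\varepsilon=\Psi(T,K),\qquad\eta=\frac1{12\varepsilon K^2},\qquad p=\frac T{5K}.$$
Put $\kappa=1/\varepsilon$ for constrained classes and $\kappa=0$ otherwise. By (5), $\eta\le1/12$ and $\eta\kappa\le1/12$.

Put $h=\min\{1,\varepsilon^2K\}$ for nonsmooth classes and $h=0$ otherwise. If $0<h<1$, we use the *continuous mode* and set $\iota=1$. Otherwise we use the *sampled mode* and set $\iota=0$.

We work in the clock time $s=t/p$. There are $K$ periods, each with four phases of unit length: *move*, *read*, *wait* and *apply*. One last move phase follows. Let $\omega\ge0$ be a fixed smooth function of period 4. In each period it has integral 1, is positive on an open interval compactly contained in the apply phase, and vanishes elsewhere.

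Put $A_k=1+k(k+1)/2$, and start with $y(0)=\bar y_0=z_0=v_0=0$. In period $k$,
$$\begin{cases}
v_k=(A_{k-1}z_{k-1}+k\bar y_{k-1})/A_k\\[2pt]
G_k=\int_{\rm read}\big(\kappa w_2+(1-\iota)w_1\big)ds+\kappa B^T(Bv_k-c)\\[2pt]
\dot y=-\omega\big[\eta k(G_k+\iota w_1)+y-\bar y_{k-1}\big]\\[2pt]
\bar y_k=\int_{\text{period }k}\omega y\,ds,\qquad z_k=(A_{k-1}z_{k-1}+k\bar y_k)/A_k .
\end{cases}\tag{12}$$
During the move phase, $x_2$ passes from $v_{k-1}$ to $v_k$ along a fixed smooth step that is constant near both ends. It then stays at $v_k$. The last move takes it to $z_K$.

In the sampled mode, $x_1=x_2$. In the continuous mode, $x_1=\xi$, where $a=k\omega$ in period $k$ and
$$\tilde y=(1+h\partial_s)^{-r}y,\qquad\dot A=a,\qquad\partial_s(A\xi)=a\tilde y. \tag{13}$$
Here $A(0)=1$, and $\xi$ and the filter start at zero.

The controller computes these signals $x$ from $w$ and outputs $q=(1+p^{-1}\partial_s)^rx$. Since $x$ vanishes near $s=0$, we have $x=\mathcal L^rq$ in physical time.

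*Theorem 4:* Let $T,\Gamma\ge1$. The controller (12), (13) has a run on every instance of its class. Every such run has duration at most $T$, error at most $C\Psi(T,K)$, and a gain with
$$\int\gamma\le CK\big(1+r\ln\max\{1,5K/T\}\big).$$
The slew rate is bounded independently of the instance and of $n$. Consequently, $\mathcal E(T,\Gamma)\le C\Psi(T,\tilde\Gamma)$.

*Proof: 1) Existence.* Only the apply phases of the continuous mode contain instantaneous feedback. There the closed loop is an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth. It therefore has a solution on the whole phase [23, Ch. 2].

We have $\|w_1\|\le3+\|x_1\|$, $\|w_2\|\le\|x_2\|$ and $\|c\|\le1$. Induction over the periods then bounds all signals and $\dot q$ independently of the instance and of $n$. The duration is $(4K+1)p\le T$.

*2) Energy estimate.* Put
$$f(\xi)=\tfrac12\big(\|B\xi-c\|^2+\operatorname{dist}^2(\xi,\Omega)\big),\qquad\varphi=(1-\iota)g+\kappa f,\qquad\Phi=g+\kappa f .$$
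Then $G_k\in\partial\varphi(v_k)$. Define
$$D_k^2=\int_{\text{period }k}\omega\|y-\bar y_{k-1}\|^2ds,\qquad D^2=\sum_kD_k^2 .$$
By Jensen's inequality, $\|\bar y_k-\bar y_{k-1}\|\le D_k$ and
$$2\int_{\text{period }k}\omega\langle y-\bar y_{k-1},y-\xi^*\rangle ds\ge D_k^2+\|\bar y_k-\xi^*\|^2-\|\bar y_{k-1}-\xi^*\|^2 .$$
Take the inner product of the differential equation in (12) with $y-\xi^*$, integrate, and sum over $k$. This gives
$$\sum_kk\langle G_k,\bar y_k-\xi^*\rangle+\iota\int a\langle w_1,y-\xi^*\rangle ds\le\frac{1-D^2/2}\eta. \tag{14}$$

Put $L=1+2\kappa\le1/(4\eta)$. Let $\iota'=1$ for a nonsmooth class in the sampled mode, and $\iota'=0$ otherwise. For all $z$,
$$\varphi(z)\le\varphi(v_k)+\langle G_k,z-v_k\rangle+\tfrac L2\|z-v_k\|^2+2\iota'\|z-v_k\| .$$
Use this at $z=z_k$, where $z_k-v_k=k(\bar y_k-\bar y_{k-1})/A_k$. Convexity and $k^2\le2A_k$ give
$$A_k\varphi(z_k)\le A_{k-1}\varphi(z_{k-1})+k\varphi(\xi^*)+k\langle G_k,\bar y_k-\xi^*\rangle+LD_k^2+2\iota'kD_k. \tag{15}$$
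In the continuous mode, the chain rule and convexity give
$$\partial_s\big(Ag(\xi)\big)=a\big(g(\xi)+\langle w_1,\tilde y-\xi\rangle\big)\le ag^*+a\langle w_1,\tilde y-\xi^*\rangle. \tag{16}$$
In that mode put $J=\int a\|\tilde y-y\|ds$, and in the sampled mode put $J=0$. Since $A_Kz_K=\int ay\,ds$, the answer is within $J/A_K$ of $z_K$.

Add (15) and the integral of (16), and apply (14). Use $\Phi(0)-g^*\le3+\kappa$, and note that $g$ is 1-Lipschitz when $\iota=1$. We obtain
$$A_K(\Phi(z_K)-g^*)\le3+\kappa+\frac1\eta-\frac{D^2}{4\eta}+2\iota'K^{3/2}D+2J. \tag{17}$$

*3) The filter error.* Consider the continuous mode. In period $k$, use $\tau=\int\omega\,ds\in[0,1]$ as the independent variable. Split $y-\bar y_{k-1}$ into the response to $w_1$ from a zero initial state and a remainder.

The first part has norm at most $\eta k$ and variation at most $2\eta k$. The remainder has the form $c_1+c_2e^{-\tau}$ with constant vectors $c_1,c_2$. Its variation is therefore at most a constant times its $L^2$ norm, which is at most $D_k+\eta k$. Hence
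$$\int\|\dot y\|ds\le C(\sqrt KD+\eta K^2).$$
The filter averages $y$ over delays with mean $rh$, so $\int\|\tilde y-y\|ds\le rh\int\|\dot y\|ds$. Since $a\le CK$, and since $h=1$ when $\iota'=1$, in both modes we have
$$2\iota'K^{3/2}D+3J\le C(hK^{3/2}D+\eta hK^3)\le\frac{D^2}{4\eta}+C\eta hK^3 .$$
Now $h\le\varepsilon^2K$ and $3+\kappa+1/\eta\le16\varepsilon K^2$. Adding $J$ to both sides of (17) gives
$$\Phi(z_K)-g^*+J/A_K\le C\varepsilon .$$

For unconstrained classes, this proves the error bound. For constrained classes, (2) gives
$$\Phi-g^*\ge f/\varepsilon-2\sqrt f\ge-\varepsilon .$$
It follows that $J/A_K\le C\varepsilon$ and $\sqrt{f(z_K)}\le C\varepsilon$. Then $|g(z_K)-g^*|\le C\varepsilon$ by (2). The answer therefore has error at most $C\varepsilon$.

*4) The gain.* The map $w\mapsto q$ is affine. It suffices to bound its response $H(s,s')$ to a unit impulse at a time $s'$ in period $k$. In this step, all signals denote responses to that impulse. Put
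$$R_j=\max\Big\{j^{-1}\sup_{s\le4j}\|y\|,\ \|z_j\|,\ \|v_j\|\Big\}.$$
Since $j/A_j\le2/j$ and $\eta\kappa\le1$, (12) gives $R_j\le9R_{j-1}$ for $j>k$. In period $j$, the function $a/A$ and its derivatives up to order $r$ are at most $C/j$. So (13) gives
$$\|\xi\|\le CR_k9^{j-k},\qquad\|\xi^{(i)}\|\le C\Big(\|\xi\|+j^{-1}\max_{l<i}\|\tilde y^{(l)}\|\Big),\quad1\le i\le r. \tag{18}$$

Suppose first that the impulse is in a read phase. Then $R_k\le C\eta(1+\kappa)\le C$. The response $y$ is smooth, and its derivatives up to order $r$ are at most $Cj9^{j-k}$. The same is then true of $\tilde y$. Nothing responds before the wait phase has ended. Hence
$$\|H(s,s')\|\le C\max\{1,1/p\}^re^{C(s-s')},\qquad H(s,s')=0\ \text{ for }s<s'+1 .$$

The only other input that is used is $w_1$ in an apply phase of the continuous mode. There $R_k\le C\eta$ and $\|\tilde y^{(l)}\|\le(2/h)^l\sup\|y\|$ for $l\le r$. For $0\le i\le r$ we have $p^{-i}h^{1-i}\le1+p^{-r}h^{1-r}$. So (18), together with the bound on $v_j$ and $z_j$, gives
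$$\|H(s,s')\|\le C\eta(1+p^{-r}h^{1-r})e^{C(s-s')}.$$
For $r=0$, the prefactor is bounded. For $r\ge1$, the continuous mode has $\varepsilon<K^{-1/2}$, so (5) forces $\varepsilon\ge(KT^r)^{-1/(2r-1)}$. Therefore
$$\eta p^{-r}h^{1-r}=\frac{5^r}{12KT^r\varepsilon^{2r-1}}\le5^r .$$

In both cases $\|H(s,s')\|\le\gamma e^{\gamma(s-s')}$ for the constant $\gamma=C(1+r\ln\max\{1,1/p\})$. Integrating over at most $5K$ clock units gives the stated total gain.

Finally, take $K=\lfloor\tilde\Gamma/C_1\rfloor$ with $C_1$ large in terms of $r$. If $K\ge1$, the total gain is at most $\Gamma$ and $\Psi(T,K)\le C\Psi(T,\tilde\Gamma)$. If $K=0$, stop at once and use $\operatorname{err}(0)\le3\le C\Psi(T,\tilde\Gamma)$. ■

*Remark 1:* The optimal controller is clocked, and its internal filter may be much faster than the parasitic lags. The lower bounds allow such controllers. Unlike the trajectory in [9], its answer lies in $\Omega$ only up to the stated error.

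*Remark 2:* The logarithm in Theorem 1 cannot be removed in general. For $r\ge1$ and $\lambda=\delta$, inequality (8) already fails for $N=\lceil C\tilde\Gamma\rceil$ with $C$ large. Thus $\mathcal E(T,\Gamma)$ has exact order $\tilde\Gamma^{-2}$ for the smooth unconstrained class.

## IV. Examples

### A. Accelerated Primal-Dual Projection Approaches

Start the approaches of [9] from zero at a time $t_0>0$, with $r=0$. They are the controller with output $q=(\xi,y)$ and
$$\begin{cases}\dot\xi=\frac\alpha t(y-w_2-\xi)\\[2pt] \dot y=-\frac{t\beta(t)}\alpha\big(w_1+\mu B^T(B\xi-c)+B^T\zeta+w_2\big)-\dot\xi\\[2pt] \dot\zeta=t\beta(t)\big(B(y-w_2)-c\big).\end{cases}$$
Take $\beta(t)=\theta t^\sigma$ with $\theta>0$ and $0<\sigma\le\alpha-2$. By Lemma 3, the total gain up to time $T$ is $O(T^{\sigma+2})$. The rate obtained in [9] is $O(T^{-\sigma-2})$.

By Theorem 3, no design with this gain has a better worst-case rate. So the rate of [9] is optimal for its gain, for every admissible $\sigma$. For the same reason, no design with bounded average gain improves on $O(1/T)$ for (1).

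### B. Nonsmooth Problems Behind Parasitic Lags

Now insert $r\ge2$ lags and allow any redesign with gain $O(T^{\sigma+2})$. By Theorem 2, the nonsmooth error exponent is at most
$$\max\Big\{\frac{\sigma+2}2,\ \frac{\sigma+2+r}{2r-1}\Big\}<\sigma+2 .$$
No such redesign restores the nonsmooth rate of [9]. In contrast, Theorem 4 restores the smooth rate up to a logarithmic factor.

For $r\ge2$ and $\Gamma\ge T^{2r/(2r-3)}$, the minimum in (5) equals $\Gamma^{-1/2}$. Beyond this threshold, the analog advantage on nonsmooth problems disappears: up to logarithmic factors, the sampled mode is optimal.

### C. State-Dependent Time Scaling

The normalized flow $\dot\xi=-w_1/\|w_1\|^\sigma$, with $0<\sigma<1$, is not globally Lipschitz. Stop it at any instance-dependent time before the gradient vanishes. Lemma 3 then gives the gain $\|\nabla g(\xi(t))\|^{-\sigma}$, so Theorem 2 applies to it. The same reasoning covers other finite-time and fixed-time approaches that have a dimension-independent slew bound and are locally Lipschitz along the stopped trajectory.

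## V. Conclusions

We have determined the optimal dimension-free error of deterministic neurodynamic approaches for (1) in terms of running time, accumulated gain and parasitic lags, under a dimension-independent slew bound. The result is exact in order when there are no lags or the average gain is bounded. Otherwise it is exact up to logarithmic factors. Linear and set constraints limit the error to order $1/\Gamma$. At unit average gain and $r\ge1$, the best unconstrained nonsmooth exponent is $(r+1)/(2r-1)$.

The model has limits. It excludes controllers with infinite gain, such as those that slide on ideal comparators of their own. It does not address strongly convex classes or a fixed dimension. In particular, the proof of Theorem 3 uses a dimension exponential in $\Gamma$, and we do not know whether the same bound holds in polynomial dimension.
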